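# Three Mixtures Suffice: Learning to Separate Sources at the Supervised Rate Without Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture invariant training (MixIT) learns a source separator from unseparated recordings, by adding two recordings and asking for outputs that regroup into the originals. It is known to split sources apart, and the existing remedies are empirical. We ask whether an objective of this kind can provably compete with supervised training. With two recordings the answer is no: when each contains a fixed number of i.i.d. sources, at least two, every such loss fails on some perfectly separable distribution. With three recordings the answer is yes. We give an explicit loss whose expectation equals a supervised loss up to an additive constant, for fixed, binomial or Poisson source counts. For well-conditioned sources, minimizing it on $N$ examples over a finite class $\mathcal F$ gives per-output error $O(\mathrm{OPT}+\log|\mathcal F|/N)$, where $\mathrm{OPT}$ is the best supervised error in the class. The constant does not depend on the dimension, the number of sources or the number of outputs.

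## 1 Introduction

Mixture invariant training (Wisdom et al., 2020) trains a single-channel separator without isolated sources. The separator receives the sum of two recordings, and is rewarded when its outputs can be partitioned into two groups that reproduce them. The method has been applied to meetings (Sivaraman et al., 2022), music (Saijo and Bando, 2025) and latent representations (Bralios et al., 2026).

Its usual justification is independence: the sum does not reveal which sources were recorded together, so the separator must prepare for every grouping. This explains why the true sources achieve small loss. It does not show that small loss forces the true sources. Indeed, a separator with spare outputs can split a source at no cost. Wisdom et al. (2020) left this *over-separation* problem open in the fully unsupervised case. Later remedies include output penalties (Wisdom et al., 2021), distillation (Zhang et al., 2021) and cyclic remixing (Karamatlı and Kırbız, 2022). To our knowledge, none has a bound on its separation error.

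We therefore consider two questions. First, is there a loss, computed from mixtures alone, whose minimizers are the true sources even when there are spare outputs? Second, can it compete with supervised training when data are finite and perfect separation is impossible?

**Main Contributions and Related Work.** Section 2 answers the first question. We classify the exact solutions of MixIT without spare outputs, rule out every loss that evaluates the separator on the sum of two recordings, and construct a valid loss from three. The obstruction is a reflection known from the problem of recovering numbers from their subset sums (Selfridge and Straus, 1958).

Our loss replaces unavailable targets by unbiased estimates, as Noise2Noise does for denoising (Lehtinen et al., 2018). The estimates combine roots-of-unity sketches (Ganguly, 2004) with finite-population moment identities (Tukey, 1950). Identifying components from their second and third moments is classical, and stability bounds for tensor decompositions are known (Anandkumar et al., 2014; Bhaskara et al., 2014). We need a bound on the summed squared error that allows surplus components and loses nothing in their number, and we prove it directly.

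Section 3 answers the second question with an oracle inequality. Earlier theory for learning from sums includes independent component analysis (Comon, 1994), rich component analysis (Ge and Zou, 2016) and decompounding (Buchmann and Grübel, 2003). These works use several channels or views, or estimate the source distribution. We use one channel, estimate no distribution, and compete with an arbitrary finite class of separators.

## 2 Mixtures of Mixtures and the Supervised Risk

We set up the problem in Section 2.1 and describe the exact solutions of MixIT in Section 2.2. One of these solutions leads to a general failure case in Section 2.3, which we overcome in Section 2.4.

### 2.1 Setup

A *list* $t=(t_j)$ is a finite sequence in $\mathbb R^d$, identified with the matrix having these columns. The separation error is
$$\operatorname{err}(t,s)=\min\sum_j\|t'_j-s'_j\|^2,$$
where $t',s'$ range over all ways of padding $t,s$ with zeros to a common length and reordering them. Its square root satisfies the triangle inequality. When there are at least as many outputs as sources, it is within a factor of two of the squared loss of permutation invariant training (Yu et al., 2017).

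**Definition 2.1 (Mixing model).** Fix $m\in\{2,3\}$ and $k\in\{1,2,\dots,\infty\}$. A list of sources $s$ is drawn from an arbitrary unknown law. Given $s$, each source receives a label $c_i\in\{1,\dots,m\}$:

- If $k<\infty$, the list has length $mk$, with zero entries allowed, and the labeling is uniform among those using each label $k$ times.
- If $k=\infty$, the labels are independent and uniform.

The learner observes only the mixtures $x_r=\sum_{i:c_i=r}s_i$. We write $y=\sum_r x_r$.

A *separator* is a measurable map $f$ from $y$ to a list of $M$ outputs. Its supervised risk is
$$R(f)=\tfrac1M\,\mathbb E\operatorname{err}(f(y),s).$$

**Relation to Prior Work.** Definition 2.1 formalizes the independence assumption behind MixIT. It holds for independent recordings that each sum $k$ i.i.d. sources. An atom at zero gives a binomial number of active sources. It also holds, with $k=\infty$, when each recording sums a Poisson number of i.i.d. sources. The learner knows $k$, but not the source distribution or the Poisson mean.

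Our quantitative results need sources that are audible and far from linearly dependent.

**Definition 2.2.** Fix $K\ge1$. A list is *regular* if it has $n\le M$ nonzero entries, and the matrix of these entries has $n$ singular values, all in $[1,K]$. We charge for irregular lists through
$$\beta=\mathbb E\Big[\big(1+\textstyle\sum_i\|s_i\|\big)^3\,\mathbf 1\{s\text{ is not regular}\}\Big].$$

For example, suppose $M\ge mk$, the nonzero sources have squared norms in $[2,3]$, and $\mathbb E\langle s_i,s_j\rangle^2\le\varepsilon$ for $i\ne j$. Markov's inequality for the off-diagonal part of the Gram matrix gives $\beta=O(k^5\varepsilon)$ with $K=2$.

Throughout, $C_K$ denotes a constant depending only on $K$, and at most polynomially. Its value may change between occurrences.

### 2.2 MixIT-optimal Outputs

The MixIT loss is
$$\min_{B\subseteq[M]}\Big\|x_1-\sum_{j\in B}t_j\Big\|^2+\Big\|x_2-\sum_{j\notin B}t_j\Big\|^2 .$$
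One might expect it to fail only when there are spare outputs. This is not so.

**Theorem 2.3.** Let $s_1,\dots,s_n$ be linearly independent and $1\le k<n$. Consider the lists of $n$ outputs that have zero MixIT loss for every split of $s$ into $k$ and $n-k$ sources. If $n\neq2k$ or $n=2$, then $s$ is the only such list, up to order. If $n=2k\ge4$, their number up to order is
$$2^n-\binom nk+n(n-1)2^{n-2}.$$

**Proof Sketch.** The group assigned to an output is a linear Boolean function of the split. Such functions are known to depend on at most one coordinate when $2\le k\le n-2$ (see Filmus, 2016). We count the bases that they form.

Thus two recordings of two speakers each admit 58 exact solutions, of which one is correct.

### 2.3 A Failure Case for Every Two-Mixture Loss

One of the incorrect solutions is the reflected list $s_i^*=y/k-s_i$. It has the same sum and singular values as $s$, and induces the same law of $(x_1,x_2)$. No change of loss can resolve this ambiguity.

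**Theorem 2.4.** Let $m=2$, $2\le k<\infty$, $M\ge2k$, $K=2$ and $\eta>0$, and let $d$ be sufficiently large in terms of $k,\eta$. For every real-valued Borel loss $\ell(t;x_1,x_2)$, there is a finitely supported distribution of i.i.d. sources such that:

1. $\beta\le\eta$, and some separator has $R(f)=0$.
2. Some separator with $R(f)\ge 2k/(3M)$ has training risk $\mathbb E\,\ell(f(y);x_1,x_2)$ no larger than that of any separator with $R(f)=0$.

**Proof Sketch.** The loss fails on at least one of $s,s^*$. Reflection preserves Gaussian measure, so the loss fails often on lists drawn from a large Gaussian dictionary.

The theorem covers MixIT with any penalty on its outputs. It does not cover procedures that evaluate the separator on several inputs, such as cyclic remixing.

### 2.4 A Three-Mixture Loss

From now on $m=3$. Let $\omega=e^{2\pi\mathrm i/3}$ and $\gamma=1/(3k)$, with $\gamma=0$ when $k=\infty$. For $v\in\mathbb R^d$, define the observable quantities
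$$Y_v=\langle v,y\rangle,\qquad Z_v=\langle v,x_1\rangle+\omega\langle v,x_2\rangle+\omega^2\langle v,x_3\rangle,$$
$$q_2(v)=(1-\gamma)|Z_v|^2+\gamma Y_v^2,$$
$$q_3(v)=(1-\gamma)(1-2\gamma)\operatorname{Re}(Z_v^3)+3\gamma(1-\gamma)Y_v|Z_v|^2+\gamma^2Y_v^3 .$$

**Definition 2.5.** The *three-mixture loss* of a list $t$ is
$$\ell(t;x)=\sum_{j,j'}\big(\langle t_j,t_{j'}\rangle^2+\langle t_j,t_{j'}\rangle^3\big)-2\sum_j\big(q_2(t_j)+q_3(t_j)\big).$$

This polynomial takes $O(M^2d)$ operations to evaluate and involves no search over groupings. Its supervised counterpart is
$$D(t,s)=\|p_2(t)-p_2(s)\|^2+\|p_3(t)-p_3(s)\|^2,\qquad p_r(t)=\sum_jt_j^{\otimes r},$$
where tensors carry the Frobenius norm.

**Lemma 2.6.** For all lists $s$ and $t$,
$$\mathbb E[\ell(t;x)\mid s]=D(t,s)-\|p_2(s)\|^2-\|p_3(s)\|^2 .$$

**Proof Sketch.** The random cube roots of unity cancel the cross terms between sources. The terms involving $\gamma$ correct for sampling without replacement.

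Since $f(y)$ is a function of $s$, the unsupervised risk of $f$ and the supervised risk $\mathbb E D(f(y),s)$ differ by a constant whenever the expectations are finite. It remains to compare $D$ with the separation error. Let $\operatorname{prune}(t)$ set the outputs of norm below $1/2$ to zero.

**Theorem 2.7.**

(a) If the nonzero entries of $s$ are linearly independent, then for $t$ of any length, $D(t,s)=0$ if and only if $\operatorname{err}(t,s)=0$.

(b) If $s$ is regular and $\|t\|_{\rm op}\le K$, then
$$\operatorname{err}(\operatorname{prune}(t),s)\le10^4K^6D(t,s),\qquad D(t,s)\le13K^4\operatorname{err}(t,s).$$

**Proof Sketch.** Test both moments against the vector dual to a source. The resulting coefficients have squares and cubes that both sum to about one. A single output must therefore carry almost all of that source.

Part (a) rules out over-separation. If the nonzero sources are almost surely linearly independent and a class contains a perfect separator, then every population minimizer in that class is perfect, however many outputs it has.

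## 3 Generalization Properties of the Three-Mixture Loss

### 3.1 The Rate of Learning

Let $\operatorname{clip}(t)$ cap the singular values of $t$ at $K$. Given a finite class $\mathcal F$ and $N$ independent triples of mixtures, choose
$$\hat f\in\arg\min_{f\in\mathcal F}\sum_{a=1}^N\ell\big(\operatorname{clip}(f(y^{(a)}));x^{(a)}\big),\qquad \tilde f=\operatorname{prune}\circ\operatorname{clip}\circ\hat f .$$

**Theorem 3.1.** For every $k\in\{1,2,\dots,\infty\}$, every law of the sources and every finite $\mathcal F$,
$$\mathbb E\,R(\tilde f)\le C_K\Big(\min_{f\in\mathcal F}R(f)+\frac{\log|\mathcal F|}{N}+\beta\Big).$$

**Proof Sketch.** On regular lists, the excess loss has mean $D$ and second moment at most $C_KMD$. This is a Bernstein condition (Bartlett and Mendelson, 2006), and it gives a fast rate for $D$. Theorem 2.7 transfers the rate to $R$.

For networks with $W$ parameters of $b$ bits each, $\log|\mathcal F|\le bW$. Apart from $\beta$, the bound has no dependence on $k$ or $d$, and it applies even if no recording ever contains an isolated source. In the model of Definition 2.1, supervision cannot improve the worst-case rate.

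**Proposition 3.2.** Let $k<\infty$, $M=3k$, $L\le N$ and $d\ge LM$. There is a class of $2^L$ separators with the following property. For every learner that observes $N$ source lists, some law has $\beta=0$ and $\min_{\mathcal F}R=0$, while the learner's expected risk is at least $L/(24N)$.

**Proof Sketch.** We use the rare-input argument of Ehrenfeucht et al. (1989), with a list and its reflection as the two possible answers.

### 3.2 Separating a Single Recording

The separator is trained on sums of three recordings, but we may want the sources of just one recording $x_1$. To obtain them, add two fresh recordings and compute $t=f(y)$. Let $h(t)$ apply $h(\sigma)=\min(\sigma,1/\sigma)$ to the singular values of $t$, with $h(0)=0$. Keep $t_j$ exactly when the $j$th coordinate of $h(t)^\top(x_1-y/3)$ exceeds $1/6$.

**Proposition 3.3.** Suppose $\|f(y)\|_{\rm op}\le K$ for all $y$. The kept list $t^{(1)}$ and the sources $s^{(1)}$ of $x_1$ satisfy
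$$\tfrac1M\,\mathbb E\operatorname{err}(t^{(1)},s^{(1)})\le3K^4R(f)+K^2\beta .$$

**Proof Sketch.** The rule is exact when $t=s$, and $h$ is Lipschitz in Frobenius norm.

The hypothesis holds for $\tilde f$, so the bound of Theorem 3.1 carries over to single recordings.

## 4 Conclusion

An explicit loss on three mixtures removes over-separation and, for well-conditioned sources, matches the supervised guarantee up to a constant factor. For fixed source counts $k\ge2$, no loss that evaluates the separator on the sum of two mixtures can do so.

The guarantee has three limits. Its benchmark is the best separator for sums of three recordings. It requires the labeling law of Definition 2.1, which does not cover every distribution of source counts. Finally, it concerns global minimizers, and we have not analyzed the optimization needed to find them.

## A Full Proofs for Section 2

### A.1 Proof of Theorem 2.3

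Zero loss means that $\sum_jt_j=y$ and that every sum of $k$ sources is a subset sum of $t$. The indicators of $k$-subsets span $\mathbb R^n$, so $t$ is a basis of the span of $s$. Write $s=tA$ with $A$ invertible. Zero loss is then equivalent to the following condition on each row $a$ of $A$: its entries sum to $1$, and every sum of $k$ entries lies in $\{0,1\}$.

If $k\in\{1,n-1\}$, this forces $a$ to be a standard basis vector $e_i$. Now let $2\le k\le n-2$. Exchanging one element of a $k$-subset shows that any two entries of $a$ differ by $0$ or $\pm1$. They are not all equal, since $k/n\notin\{0,1\}$. So they take two values at distance one.

Suppose the larger value occurs $r$ times. The sums of $k$ entries then take $1+\min(r,n-r,k,n-k)$ distinct values, which forces $r\in\{1,n-1\}$. As these sums must be $0$ and $1$, the two cases give
$$a=e_i\qquad\text{or}\qquad a=e_i':=\mathbf 1/k-e_i.$$
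The entries of $e_i'$ sum to $1$ exactly when $n=2k$. Thus $A$ is a permutation matrix unless $n=2k\ge4$.

In that case, the solutions up to order correspond to the bases among the $2n$ distinct vectors $e_i,e_i'$. Since $e_i+e_i'=\mathbf 1/k$, a basis contains at most one complete pair.

- A set of $n$ vectors with exactly one complete pair has $\mathbf 1$ and $n-1$ standard basis vectors in its span, so it is a basis. There are $n(n-1)2^{n-2}$ such sets.
- A set with no complete pair uses $e'_i$ for $i$ in some $F$, and $e_i$ elsewhere. By the matrix determinant lemma, its determinant is $\pm(1-|F|/k)$. This gives $2^n-\binom nk$ bases. ∎

### A.2 Proof of Theorem 2.4

For a list $s$ of length $n\ge3$, put $s^*=sQ$, where $Q=\frac2n\mathbf 1\mathbf 1^\top-I$. The matrix $Q$ is symmetric and orthogonal, fixes $\mathbf 1$, and commutes with permutations. So $s^{**}=s$, and $s^*$ has the same sum and singular values as $s$.

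If all $n$ singular values are at least $1$, then $\|s_j\|\ge1$ and $\|s_i^*-s_j\|^2\ge\|Qe_i-e_j\|^2\ge2-4/n$ for all $i,j$. Hence
$$\operatorname{err}(s^*,s)\ge n\min(1,\,2-4/n).\tag{1}$$

Now let $n=2k$. Let $\rho(t;s)$ be the minimum of $\mathbb E[\ell(t';x_1,x_2)\mid s]$ over the orderings $t'$ of $t$ padded to length $M$. For every $k$-subset $B$,
$$\sum_{i\in B}s_i^*=y-\sum_{i\in B}s_i=\sum_{i\notin B}s_i.$$
Therefore $\rho(\cdot\,;s)=\rho(\cdot\,;s^*)$.

Call $s$ *misleading* if its $n$ singular values lie in $[1,2]$ and $\rho(s^*;s)\le\rho(s;s)$. This property does not depend on the order of $s$. Whenever the singular values lie in $[1,2]$, at least one of $s,s^*$ is misleading.

Draw $J$ independent atoms from $\mathcal N(0,2I/d)$, and let the source distribution be uniform on them. Let $\phi$ be the probability, given the atoms, that $s$ is misleading. With probability at least $1-n^2/J$, the $n$ sources use distinct atoms. Conditionally on this, $s$ has the law of a matrix $G$ with i.i.d. Gaussian entries, and $GQ$ has the same law as $G$. Put
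$$\varepsilon=n^2/J+\Pr(G\text{ has a singular value outside }[1,2]).$$
Then $\mathbb E\phi\ge(1-\varepsilon)/2$. By Cauchy–Schwarz, $\mathbb E\beta\le c_n\sqrt\varepsilon$, where $c_n$ depends only on $n$.

Since $G^\top G\to2I$ in probability as $d\to\infty$, large $d$ and $J$ give $\varepsilon\le1/10$ and $c_n\sqrt\varepsilon\le\eta/10$. Then
$$\Pr(\phi\ge1/3)\ge0.45-1/3>1/10\ge\Pr(\beta>\eta).$$
Also, distinct multisets of $n$ atoms almost surely have distinct sums. Fix atoms with this property and with $\phi\ge1/3$ and $\beta\le\eta$.

Now $y$ determines $s$ up to order, so a perfect separator exists. Define $f(y)$ to be the best ordering of $s^*$ when $s$ is misleading, and the best ordering of $s$ otherwise. Its conditional training risk is at most $\rho(s;s)$, while that of every perfect separator is at least $\rho(s;s)$. By (1), $R(f)\ge n\phi/M\ge2k/(3M)$. ∎

### A.3 Proof of Lemma 2.6

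We have $\langle p_r(t),p_r(s)\rangle=\sum_{j,i}\langle t_j,s_i\rangle^r$. It therefore suffices to fix $v$, put $a_i=\langle v,s_i\rangle$, and show that $\mathbb Eq_r(v)=\sum_ia_i^r$ for $r=2,3$. Write $\omega_i=\omega^{c_i-1}$, so that $Z=Z_v=\sum_i\omega_ia_i$ and $Y=Y_v=\sum_ia_i$.

If $k=\infty$, the $\omega_i$ are independent and centered, with $|\omega_i|^2=\omega_i^3=1$. Thus $\mathbb E|Z|^2=\sum a_i^2$ and $\mathbb EZ^3=\sum a_i^3$.

If $k<\infty$, put $u=3k=1/\gamma$. We have $\sum_i\omega_i=0$ and $\omega_i^2=\bar\omega_i$. Multiply the first identity by $\bar\omega_j$, or by $\omega_j\omega_l$, and take expectations. Exchangeability gives, for distinct $i,j,l$,
$$\mathbb E\,\bar\omega_i\omega_j=\mathbb E\,\omega_i^2\omega_j=-\frac1{u-1},\qquad \mathbb E\,\omega_i\omega_j\omega_l=\frac2{(u-1)(u-2)}.$$

Let $b_i=a_i-\gamma Y$, so that $\sum b_i=0$ and $Z=\sum\omega_ib_i$. Summing over ordered tuples of distinct indices,
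$$\sum b_ib_j=-\sum b_i^2,\qquad\sum b_i^2b_j=-\sum b_i^3,\qquad\sum b_ib_jb_l=2\sum b_i^3.$$
Consequently $\mathbb E|Z|^2=\sum b_i^2/(1-\gamma)$, and
$$\mathbb EZ^3=\Big(1+\frac3{u-1}+\frac4{(u-1)(u-2)}\Big)\sum b_i^3=\frac{\sum b_i^3}{(1-\gamma)(1-2\gamma)}.$$
The claim follows from $\sum a_i^2=\sum b_i^2+\gamma Y^2$ and $\sum a_i^3=\sum b_i^3+3\gamma Y\sum b_i^2+\gamma^2Y^3$. ∎

### A.4 Proof of Theorem 2.7

Discard the zero sources, leaving $s_1,\dots,s_n$. Let $w_i$ be the columns of $W=s(s^\top s)^{-1}$, so that $\langle w_i,s_l\rangle=\delta_{il}$. Put $a_{ij}=\langle w_i,t_j\rangle$ and $D=D(t,s)$. We will use the following lemma.

**Lemma A.1.** If $s$ is regular and $\|t\|_{\rm op}\le K$, there are $I\subseteq[n]$ and an injection $\pi$ from $I$ to the output indices such that $\|t_{\pi(i)}-s_i\|\le1/2$ on $I$, and
$$\sum_{i\in I}\|t_{\pi(i)}-s_i\|^2\le100K^2D,\qquad n-|I|\le400K^2D,\qquad\sum_{j\notin\pi(I)}\|t_j\|^4\le41^2K^6D .$$

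*Part (a).* Suppose $D=0$. Testing $p_2$ against vectors orthogonal to the sources shows that each $t_j$ lies in their span. So $t_j=\sum_ia_{ij}s_i$. For each $i$ we have $\sum_ja_{ij}^2=\sum_ja_{ij}^3=1$, which forces one $a_{ij}$ to be $1$ and the rest to be $0$. Also $\sum_ja_{ij}a_{lj}=0$ for $i\ne l$, so different sources use different outputs. Thus $\operatorname{err}(t,s)=0$. The converse is immediate.

*Part (b), second inequality.* Let $t',s'$ be lists of equal length with operator norms at most $K$. With $\Delta_r=\sum_je_j^{\otimes r}$, we have $p_r(t')=(t')^{\otimes r}\Delta_r$. Replace the $r$ factors $t'$ by $s'$ one at a time. Applying $t'-s'$ to one mode of $\Delta_r$ gives a tensor of norm $\|t'-s'\|_F$, and each other mode contributes a factor of at most $K$. So
$$\|p_r(t')-p_r(s')\|\le rK^{r-1}\|t'-s'\|_F.\tag{2}$$
An optimal padding and ordering gives $D\le(4K^2+9K^4)\operatorname{err}(t,s)$.

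*Part (b), first inequality.* Use the matching of Lemma A.1, and pair everything else with zero. Matched outputs have norm at least $1/2$, so they survive pruning. An unmatched source costs at most $K^2$. An unmatched surviving output costs $\|t_j\|^2\le4\|t_j\|^4$. The total is at most $(100K^2+400K^4+4\cdot41^2K^6)D\le10^4K^6D$. ∎

#### A.4.1 Proof of Supporting Lemma

Let $E_r=p_r(t)-p_r(s)$. Define the scalar $\alpha_i=E_2(w_i,w_i)$, the vector $\rho_i=E_3(w_i,w_i,\cdot)$, and $\varepsilon_i=(\alpha_i^2+\|\rho_i\|^2)^{1/2}$. The $\alpha_i$ are the diagonal entries of $W^\top E_2W$. The $\rho_i$ are disjoint fibers of $(W^\top\otimes W^\top\otimes \mathrm{Id})E_3$. Since $\|W\|_{\rm op}\le1$, we get $\sum_i\varepsilon_i^2\le D$.

Let $I=\{i:\varepsilon_i\le1/(20K)\}$. Then $n-|I|\le400K^2D$. Fix $i\in I$. By definition,
$$\sum_ja_{ij}^2=1+\alpha_i,\qquad\sum_ja_{ij}^2t_j=s_i+\rho_i.\tag{3}$$
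Pairing the second identity with $w_i$ gives $\sum_ja_{ij}^3\ge1-\varepsilon_i$.

Let $\pi(i)$ maximize $a_{ij}$ over $j$, and call the maximum $a$. Since $\sum_ja_{ij}^3\le a\sum_ja_{ij}^2$, we have $a\ge(1-\varepsilon_i)/(1+\varepsilon_i)\ge1-2\varepsilon_i$. With the first identity in (3), this gives
$$|1-a^2|\le4\varepsilon_i,\qquad\sum_{j\ne\pi(i)}a_{ij}^2\le5\varepsilon_i .$$
The second identity in (3) now yields
$$\|t_{\pi(i)}-s_i\|=\Big\|(1-a^2)t_{\pi(i)}+\rho_i-\sum_{j\neq\pi(i)}a_{ij}^2t_j\Big\|\le10K\varepsilon_i\le\tfrac12 .$$
Squaring and summing proves the first bound. Distinct sources are at distance at least $\sqrt2$, so $\pi$ is injective.

Finally, let $U=\sum_{j\notin\pi(I)}t_j^{\otimes2}$. Then
$$U=E_2-\sum_{i\in I}\big(t_{\pi(i)}^{\otimes2}-s_i^{\otimes2}\big)+\sum_{i\notin I}s_i^{\otimes2}.$$
By (2) and the bounds already proved,
$$\|U\|\le\sqrt D+2K\cdot10K\sqrt D+K^2\sqrt{n-|I|}\le41K^3\sqrt D.$$
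Since $\|U\|^2=\sum_{j,j'\notin\pi(I)}\langle t_j,t_{j'}\rangle^2\ge\sum_{j\notin\pi(I)}\|t_j\|^4$, the last bound follows. ∎

## B Full Proofs for Section 3

### B.1 Proof of Theorem 3.1

We need two lemmas, the second of which is standard.

**Lemma B.1.** There is $b=C_KM$ with the following property. Let $s$ be regular, and let $t$ have length $M$ and $\|t\|_{\rm op}\le K$. Then $\xi=\ell(t;x)-\ell(s;x)$ satisfies
$$\mathbb E[\,|\xi|^p\mid s]\le p!\,b^{p-1}D(t,s)\qquad\text{for all integers }p\ge2 .$$

**Lemma B.2.** Let $h:[0,\infty)\to\mathbb R$ be 1-Lipschitz with $h(0)=0$, acting on matrices through their singular values. Then $\|h(A)-h(B)\|_F\le\|A-B\|_F$.

For $f\in\mathcal F$, put $t=\operatorname{clip}(f(y))$ and
$$\xi_f=\big(\ell(t;x)-\ell(s;x)\big)\mathbf 1\{s\text{ regular}\}.$$
By Lemma 2.6, its mean is $\mu_f=\mathbb E[D(t,s)\mathbf 1\{s\text{ regular}\}]$. Take $\lambda=1/(3b)$. Lemma B.1 gives
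$$\mathbb Ee^{-\lambda\xi_f}\le1-\lambda\mu_f+\lambda\mu_f\sum_{p\ge2}(\lambda b)^{p-1}\le e^{-\lambda\mu_f/2}.$$
Let $\bar\xi_f$ be the sample mean. By independence, $\mathbb E\exp(\lambda N(\mu_f/2-\bar\xi_f))\le1$. Summing over $f$ and applying Jensen's inequality,
$$\mathbb E\max_{f\in\mathcal F}\big(\mu_f/2-\bar\xi_f\big)\le\frac{3b\log|\mathcal F|}N.\tag{4}$$

We next handle irregular examples. Put $A=\sum_i\|s_i\|$. Every clipped list has $\|p_r(t)\|^2\le MK^{2r}$ and $|Y_{t_j}|,|Z_{t_j}|\le KA$. Hence $|\ell(t;x)|\le C_KM(1+A)^3$.

Let $f^*$ minimize $R$ over $\mathcal F$. The empirical loss of $\hat f$ is at most that of $f^*$. Separating the regular and irregular examples gives $\mathbb E\bar\xi_{\hat f}\le\mu_{f^*}+C_KM\beta$. Together with (4),
$$\mathbb E\mu_{\hat f}\le2\mu_{f^*}+C_KM\Big(\frac{\log|\mathcal F|}N+\beta\Big).\tag{5}$$

Clipping commutes with padding and reordering, and it fixes regular lists. By Lemma B.2, it cannot increase the error against a regular list. Theorem 2.7(b) therefore gives $\mu_{f^*}\le13K^4MR(f^*)$.

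On irregular lists, the error of $\tilde f$ is at most $MK^2+A^2\le MK^2(1+A)^3$. Applying Theorem 2.7(b) on regular lists, we obtain
$$MR(\tilde f)\le10^4K^6\mu_{\hat f}+MK^2\beta.$$
Combining these two bounds with (5) proves the theorem. ∎

#### B.1.1 Proofs of Supporting Lemmas

*Proof of Lemma B.1.* All expectations and $L^q$ norms are conditional on $s$, and $n\le M$ is the number of nonzero sources. We first record three estimates. For $v\in\mathbb R^d$, $q\ge2$, and any list $t'$ with $\|t'\|_{\rm op}\le K$,
$$\|Z_v\|_{L^q}\le C_K\sqrt q\,\|v\|,\qquad|\gamma Y_v|\le K\|v\|,\qquad\sum_j|Z_{t'_j}|^2\le K^4M.\tag{6}$$

For the first estimate, write $Z_v=\sum_i\omega_ia_i$ as in Section A.3, where $\sum a_i^2\le K^2\|v\|^2$. If $k=\infty$, apply Hoeffding's inequality to the real and imaginary parts. If $k<\infty$, generate the labels by partitioning the indices uniformly into triples and labeling each triple with an independent uniform permutation. Given the partition, the triples contribute independent centered terms. Each has modulus at most $(3\sum_{i\in\text{triple}}a_i^2)^{1/2}$, so Hoeffding's inequality applies again.

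The second estimate follows from $\|y\|\le nK$ and $\gamma n\le1$. The third follows from $\|\sum_i\omega_is_i\|^2\le K^2n$.

Now remove from $q_2+q_3$ the terms that do not depend on the labels:
$$g(v)=q_2(v)+q_3(v)-\gamma Y_v^2-\gamma^2Y_v^3,\qquad G=\sum_jg(t_j)-\sum_ig(s_i).$$
By Lemma 2.6,
$$\xi=D-2(G-\mathbb EG),\qquad\text{where }D=D(t,s)\le8K^6M.\tag{7}$$

*The fourth moment.* The function $g$ is a combination, with bounded coefficients, of products of two or three of the linear forms $Z_v,\bar Z_v,\gamma Y_v$. For $\|v\|,\|v'\|\le K$, Hölder's inequality and (6) give
$$\|g(v)\|_{L^4}\le C_K\|v\|^2,\qquad\|g(v)-g(v')\|_{L^4}\le C_K\|v-v'\|.$$
Use the matching of Lemma A.1, and apply Cauchy–Schwarz to each of the three resulting sums, which have at most $M$ terms:
$$\|G\|_{L^4}\le C_K\Big(\sum_{i\in I}\|t_{\pi(i)}-s_i\|+(n-|I|)+\sum_{j\notin\pi(I)}\|t_j\|^2\Big)\le C_K\sqrt{MD}.$$
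With (7), this gives $\|\xi\|_{L^4}^2\le C_KMD$.

*Higher moments.* For $\|v\|\le K$, we have $|g(v)|\le(1+3K^2)|Z_v|^2+|Z_v|^3$. The last estimate in (6) bounds the sum of the squares. By Cauchy–Schwarz, it also gives
$$\sum_j|Z_{t_j}|^3\le K^2\sqrt M\Big(\sum_j|Z_{t_j}|^4\Big)^{1/2}.$$
By Minkowski's inequality in $L^{q/2}$ and the first estimate in (6), the right side has $L^q$ norm at most $C_KqM$. The same holds with $s$ in place of $t$. So (7) gives $\|\xi\|_{L^q}\le C_KqM$ for all $q\ge2$.

The case $p=2$ follows from the fourth-moment bound. For $p\ge3$, Cauchy–Schwarz gives
$$\mathbb E|\xi|^p\le\|\xi\|_{L^4}^2\,\|\xi\|_{L^{2p-4}}^{p-2}\le C_KMD\,\big(2C_K(p-2)M\big)^{p-2}.$$
Since $(p-2)^{p-2}\le e^{p-2}p!$, the lemma follows. ∎

*Proof of Lemma B.2.* Extend $h$ to an odd function, which is still 1-Lipschitz. For symmetric matrices $X,X'$ with orthonormal eigenpairs $(\lambda_i,u_i)$ and $(\lambda'_j,u'_j)$,
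$$\|h(X)-h(X')\|_F^2=\sum_{i,j}\big(h(\lambda_i)-h(\lambda_j')\big)^2\langle u_i,u_j'\rangle^2\le\|X-X'\|_F^2 .$$
Apply this to $X=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$ and the corresponding matrix for $B$. Because $h$ is odd, $h(X)$ has the same block form with $h(A)$ in place of $A$. ∎

### B.2 Proof of Proposition 3.2

Let $s^1,\dots,s^L$ be disjoint lists of $M$ standard basis vectors each. For $\tau\in\{0,1\}^L$, define a law as follows. Each index $l$ is chosen with probability $1/(2N)$, and it produces $s^l$ if $\tau_l=0$ and $(s^l)^*$ if $\tau_l=1$. With the remaining probability, all sources are zero. These lists are all regular, and $y$ determines $l$. So each $\tau$ has a perfect separator, and we let $\mathcal F$ consist of these $2^L$ separators.

Draw $\tau$ uniformly. A given index $l$ is absent from the sample with probability $(1-\frac1{2N})^N\ge\frac12$. In that case $\tau_l$ remains uniform given the sample and the test input. By (1) and the triangle inequality for $\sqrt{\operatorname{err}}$, every output list $t$ satisfies
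$$\tfrac12\big(\operatorname{err}(t,s^l)+\operatorname{err}(t,(s^l)^*)\big)\ge\tfrac14\operatorname{err}(s^l,(s^l)^*)\ge M/6.$$
The expected risk, averaged over $\tau$, is thus at least $L\cdot\frac1{2N}\cdot\frac12\cdot\frac16$. Some $\tau$ attains this average. ∎

### B.3 Proof of Proposition 3.3

Condition on a regular $s$. Pad and order $s$ and $t=f(y)$ so that $\|t-s\|_F^2=\operatorname{err}(t,s)$. This choice does not depend on the labels. Put $\zeta_j=\mathbf 1\{c_j=1\}-\frac13$ when $s_j\ne0$, and $\zeta_j=0$ otherwise. Then $x_1-y/3=s\zeta$.

The vector $\zeta$ is centered. Its covariance has operator norm at most $\frac29$ when $k=\infty$, and at most $\frac29\cdot\frac{3k}{3k-1}\le\frac13$ otherwise. By regularity, $h(s)^\top s$ is the coordinate projection onto the nonzero sources. So $\theta=h(t)^\top(x_1-y/3)$ satisfies $\theta-\zeta=(h(t)-h(s))^\top s\zeta$. Lemma B.2 gives
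$$\mathbb E\|\theta-\zeta\|^2\le\tfrac13K^2\operatorname{err}(t,s).$$

For a nonzero source, $\zeta_j\in\{-\frac13,\frac23\}$, so a wrong decision requires $|\theta_j-\zeta_j|\ge\frac12$. The expected number of wrong decisions is therefore at most $\frac43K^2\operatorname{err}(t,s)$, and each costs at most $K^2$. Every other index costs at most $\|t_j-s_j\|^2$. The conditional expected error is thus at most $(1+\frac43K^4)\operatorname{err}(t,s)\le3K^4\operatorname{err}(t,s)$.

On irregular lists, the error is at most $MK^2(1+\sum_i\|s_i\|)^3$. Averaging over $s$ and dividing by $M$ completes the proof. ∎
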